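\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Self-Normalized Martingales with Arbitrary Covariate Norms:\\ A Sharp Logarithmic Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_t=\sum_{s\le t}Y_sX_s$ and $V_t=\sum_{s\le t}X_sX_s^\top$, where the covariates $X_s\in\R^d$ are predictable and the noise $Y_s$ is conditionally $\sigma$-sub-Gaussian. Chen, Qian, Rakhlin and Zhivotovskiy (2026) bounded $S_T^\top V_T^\dagger S_T$ by $O(\sigma^2\sqrt{dCT\log T})$ when each covariate, given the earlier ones, has density at most $C$ with respect to a fixed probability measure.

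We prove that, with probability at least $1-\delta$, this quantity is at most
\[
(2+o(1))\,\sigma^2\bigl(d\log T+(d-1)\log C+\log(1/\delta)\bigr),
\]
and we do so under a weaker hypothesis. Domination by the base measure is required only on \emph{wedges}, the sets on which two linear forms have opposite signs. The norms of the covariates may therefore be chosen adversarially, and for $d=1$ the hypothesis is empty. A lower bound shows that, under this hypothesis, the coefficients $2d$ and $2(d-1)$ are exact. Under the same hypothesis, a learner who knows the base measure has logarithmic doubly-uniform regret in every dimension.
\end{abstract}

\section{Introduction}

A covariate has a length and a direction. We give each an act of its own, and then ask what each costs in a self-normalized inequality.

\paragraph{Act I: Lengths.}
The process $R_t=S_t^\top V_t^\dagger S_t$ is the in-sample squared error of ordinary least squares on adaptively collected data. It is unchanged by an invertible linear change of coordinates. The standard bounds \cite{dLS09,APS11} lack this invariance: they replace $V_t$ by $V_t+\Gamma$ for a fixed $\Gamma\succ0$ and pay $\log\det(I+\Gamma^{-1}V_t)$.

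Chen, Qian, Rakhlin and Zhivotovskiy \cite{CQRZ26} studied when the regularizer can be removed. For $d=1$, where only lengths can vary, they proved that the worst-case value of $\E R_T$ under bounded noise is of order $\log T$.

\paragraph{Act II: Directions.}
For $d\ge2$ they showed that adaptively chosen directions can make $\E R_T$ linear in $T$. They therefore imposed a condition from smoothed online learning \cite{RST11,HRS20}, which we call \emph{density smoothness}: the law of $X_t$ given $X_1,\dots,X_{t-1}$ has density at most $C$ with respect to a probability measure $\mu$. Their concentration theorem states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
R_T\lesssim\sigma^2\Bigl(\sqrt{dCT\log(2T/\delta)}+\log(2/\delta)\Bigr).
\end{equation}
Density smoothness restricts lengths as well as directions, so \eqref{eq:old} does not contain the scalar result.

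\paragraph{Act III: The limits of the regret argument.}
The proof of \eqref{eq:old} uses the regret of the Vovk--Azoury--Warmuth forecaster, which does not know $\mu$. Chen and Yu \cite{CY26} have since sharpened that regret bound to $O(\sqrt{dCT})$. They also proved that, for $d\ge2$ and large $T$, every learner who does not know $\mu$ can be forced to suffer regret $\Omega(\sqrt{d(C-1)T})$. This route therefore cannot go below $\sqrt T$.

There is earlier evidence that in-sample error can be much smaller than regret. The analysis of Block, Rakhlin and Shetty \cite{BRS24} bounds the expected in-sample error of empirical risk minimization by a quantity that is polylogarithmic in $T$ for parametric classes. It assumes a uniformly bounded class and density smoothness given the full history. Block and Simchowitz \cite{BS22} obtained logarithmic mistake bounds for realizable linear classification from anti-concentration of one-dimensional marginals, a condition tied to a fixed scale. Neither work covers unbounded linear functions of covariates with adversarial lengths.

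\paragraph{Finale.}
We treat lengths and directions in a single inequality.
\begin{itemize}
\item We introduce \emph{wedge smoothness}, which is implied by density smoothness and involves only directions. Under it we replace \eqref{eq:old} by a bound with leading term $2\sigma^2(d\log T+(d-1)\log C+\log(1/\delta))$, valid for all $t\le T$ at once (Theorem~\ref{thm:main}). As in \cite{CQRZ26}, we condition only on past covariates.
\item If wedge smoothness also holds given the past noise, we obtain an explicit inequality of Sauer--Shelah type (Theorem~\ref{thm:full}).
\item We prove a matching lower bound. For fixed $d$ and $2\le C\le e^{o(T)}$, the worst-case value of $\E R_T$ is $(2+o(1))\sigma^2(d\log T+(d-1)\log C)$ (Corollary~\ref{cor:sharp}).
\item When $\mu$ is known, wedge smoothness allows doubly-uniform regret $O(d\log(2CT))$ (Proposition~\ref{prop:regret}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

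Throughout, $1\le d\le T$, logarithms are natural, $\lesssim$ hides universal constants, and $\binom{T}{\le d}=\sum_{j=0}^d\binom Tj\le(eT/d)^d$. We fix a filtration $(\cF_t)_{t\ge0}$. The vector $X_t\in\R^d$ is $\cF_{t-1}$-measurable, the scalar $Y_t$ is $\cF_t$-measurable, and
\begin{equation}\label{eq:subg}
\E[e^{\alpha Y_t}\mid\cF_{t-1}]\le e^{\alpha^2\sigma^2/2}\qquad\text{for all }\alpha\in\R.
\end{equation}
Completing the square gives
\begin{equation}\label{eq:var}
R_t=S_t^\top V_t^\dagger S_t=\max_{\theta\in\R^d}\sum_{s\le t}\bigl(2Y_s\ip{\theta,X_s}-\ip{\theta,X_s}^2\bigr).
\end{equation}

\subsection{Wedge smoothness}

A \emph{wedge} is a set $W(\theta,\theta')=\{x\in\R^d:\ip{\theta,x}\ip{\theta',x}<0\}$. Given a probability measure $\mu$ on $\R^d$ and $C\ge1$, we call a law $P$ \emph{admissible} if $P(W)\le C\mu(W)$ for every wedge $W$.

\begin{assumption}[Wedge smoothness]\label{as:wedge}
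There are $\mu$ and $C\ge1$ such that, for each $t\le T$, the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ is almost surely admissible.
\end{assumption}

We say that the assumption holds \emph{given the full history} if the same is true of the conditional law given $(X_s,Y_s)_{s<t}$. By averaging, this implies Assumption~\ref{as:wedge}. Density smoothness also implies Assumption~\ref{as:wedge}, with the same $\mu$ and $C$. The following examples show how much more the assumption allows.

\emph{Arbitrary lengths.} Wedges omit the origin and are invariant under nonzero scalar multiplication. Let $X_t=s_tU_t$, where the law of $U_t$ given $X_1,\dots,X_{t-1}$ is admissible. Then the assumption holds for any real $s_t$, which may depend on $U_t$ and on the past noise.

\emph{Finitely many directions.} If all covariates lie on $n$ fixed lines through the origin, the assumption holds given the full history with $C=n$. In particular, it always holds with $C=1$ when $d=1$.

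\emph{Gaussian perturbations.} Let $d\ge2$, and let $X_t$ be conditionally $\Nor(m_t,\varsigma^2I)$ with $\|m_t\|\le1$. Membership in a wedge depends only on the angle of a planar projection of $X_t$. The density of that angle is at most
\[
\sup_{|a|\le1/\varsigma}\frac1{2\pi}\int_0^\infty re^{-(r-a)^2/2}\,dr\le\frac{1+\sqrt{2\pi}/\varsigma}{2\pi}.
\]
So we may take $\mu=\Nor(0,I)$ and $C=1+\sqrt{2\pi}/\varsigma$, whatever the dimension. A density bound valid for all these laws must be at least the integral of the supremum of their densities, which is at least $(2/(\pi d\varsigma^2))^{d/2}$.

\section{Self-normalized martingales under wedge smoothness}\label{sec:main}

\subsection{Logarithmic upper bounds}\label{sec:upper}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:subg} and Assumption~\ref{as:wedge}. For $\delta\in(0,1)$, put
\[
H=d\log(eT)+(d-1)\log C+\log(1/\delta).
\]
There is a universal constant $c$ such that, with probability at least $1-\delta$,
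\[
\max_{t\le T}R_t\le\sigma^2\bigl(2H+c\,d^{1/5}H^{4/5}\bigr).
\]
\end{theorem}

The second term in parentheses is at most $cH/(\log(eT))^{1/5}$. It is therefore of lower order as $T\to\infty$, uniformly in $d$, $C$ and $\delta$. With the stronger conditioning, all constants are explicit.

\begin{theorem}\label{thm:full}
Assume \eqref{eq:subg}, and let Assumption~\ref{as:wedge} hold given the full history. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\max_{t\le T}\sqrt{R_t}\le\sigma\left(\sqrt d+\sqrt{2\log\left(\frac{C^{d-1}}{\delta}\binom{T}{\le d}\right)}\,\right).
\]
\end{theorem}

This is the bound that Gaussian concentration and a union bound would give for $C^{d-1}\binom{T}{\le d}$ fixed designs.

The proofs are in Appendix~\ref{app:upper}; here is the idea. Take $\sigma=1$, restrict the maximum in \eqref{eq:var} to a subspace $L$, and let $Z_t(L)$ be the exponential of $\gamma/2$ times the result, where $\gamma<1$. We show that the upward drift of $Z_t(L)$ is at most a constant times $Z_{t-1}(L\cap X_t^\perp)$. By Rice's formula, the dependence of this term on $X_t$ is a limit of positive combinations of wedge indicators. Hence $X_t$ can be replaced by an independent sample from $\mu$ at the price of a factor $C$. Recursion on $\dim L$ produces the binomial coefficients. The last step, from a line to $\{0\}$, needs no smoothness, which explains the exponent $d-1$.

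This argument proves Theorem~\ref{thm:full}. It does not apply directly under Assumption~\ref{as:wedge}, because the past noise may determine the next covariate. For Theorem~\ref{thm:main} we run the recursion on \emph{simulated} responses, which carry no additional information about future covariates. We then return to the true noise by a change of measure and one step of chaining.

\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $T\to\infty$, and let $d\ge1$ and $C\ge2$ vary with $T$ so that $d\log C=o(T)$. There are processes with i.i.d.\ Rademacher noise that satisfy \eqref{eq:subg} with $\sigma=1$, satisfy Assumption~\ref{as:wedge} given the full history, and have
\[
\E R_T\ge(2-o(1))\bigl(\log T+(d-1)\log(CT/d)\bigr).
\]
There are also density-smooth processes of this kind with $\E R_T\ge(2-o(1))(d-1)\log(CT/d)$.
\end{theorem}

Integrating the tail bound of Theorem~\ref{thm:main} and comparing with Theorem~\ref{thm:lower} determines the worst case.

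\begin{corollary}\label{cor:sharp}
Suppose that $d=T^{o(1)}$, $C\ge2$ and $d\log C=o(T)$. The supremum of $\E R_T$ over all $\mu$ and all processes satisfying \eqref{eq:subg} and Assumption~\ref{as:wedge} equals
\[
(2+o(1))\,\sigma^2\bigl(d\log T+(d-1)\log C\bigr).
\]
\end{corollary}

Within the smaller class of density-smooth processes and for $d\ge2$, our bounds in this range differ by a factor of at most $d/(d-1)+o(1)$. Thus the leading constant is also sharp for that class when $d\to\infty$. We do not determine the constant for that class when $d$ and $C$ are fixed.

\section{Online prediction with a known base measure}\label{sec:regret}

On round $t$ a learner sees $x_t\in\R^d$, predicts $\widehat y_t$, and then sees $y_t\in[-1,1]$. Its regret is
\[
\mathbf{Reg}(T)=\sum_{t\le T}(\widehat y_t-y_t)^2-\inf_{\theta\in\R^d}\sum_{t\le T}(\ip{\theta,x_t}-y_t)^2.
\]
Gaillard et al.\ \cite{GGHS19} asked for \emph{doubly-uniform} bounds, which depend on neither $\|\theta\|$ nor the scale of the covariates. By \cite{CQRZ26}, regret $O(\log T)$ is attainable for $d=1$, while sublinear regret is unattainable in general for $d\ge2$. The next statement extends the positive result to every dimension, still with arbitrary lengths.

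\begin{proposition}\label{prop:regret}
Given $\mu$, $C$, $T$ and $\delta$, there is a learner with the following guarantee. If the covariates satisfy Assumption~\ref{as:wedge}, then with probability at least $1-\delta$, however the responses are chosen,
\[
\mathbf{Reg}(T)\lesssim d\log(2CT)+\log(1/\delta).
\]
\end{proposition}

The learner is not computationally efficient. By the lower bound of \cite{CY26}, its knowledge of $\mu$ cannot be dropped.

\begin{thebibliography}{99}\small
\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{AB07} J.-Y.~Audibert and O.~Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR} 8, 2007.
\bibitem{BPS09} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{BRS24} A.~Block, A.~Rakhlin and A.~Shetty. On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.
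\bibitem{BS22} A.~Block and M.~Simchowitz. Efficient and near-optimal smoothed online learning for generalized linear functions. arXiv:2205.13056, 2022.
\bibitem{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{BKMS19} M.~Braverman, G.~Kol, S.~Moran and R.~Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547, 2019.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CQRZ26} F.~Chen, J.~Qian, A.~Rakhlin and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem{CY26} X.~Chen and Y.~Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.
\bibitem{dLS09} V.~de la Pe\~na, T.~L.~Lai and Q.-M.~Shao. \emph{Self-Normalized Processes}. Springer, 2009.
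\bibitem{GGHS19} P.~Gaillard, S.~Gerchinovitz, M.~Huard and G.~Stoltz. Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss. \emph{ALT}, 2019.
\bibitem{HRS20} N.~Haghtalab, T.~Roughgarden and A.~Shetty. Smoothed analysis of online and differentially private learning. arXiv:2006.10129, 2020.
\bibitem{HW87} D.~Haussler and E.~Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{RST11} A.~Rakhlin, K.~Sridharan and A.~Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070, 2011.
\bibitem{Rice} S.~O.~Rice. Mathematical analysis of random noise. \emph{Bell System Tech. J.} 23--24, 1944--45.
\bibitem{Ver10} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:upper}}\label{app:upper}

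By rescaling the noise we assume $\sigma=1$. We write $A=\log\bigl(C^{d-1}\binom{T}{\le d}\bigr)$.

\subsection{A deterministic inequality}

Fix $\lambda,\kappa>0$, and put $\gamma=\kappa/(1+\kappa)$ and $K=e^{\kappa/2}-1$. Let $(x_t,y_t)_{t\le T}$ be any sequence in $\R^d\times\R$. For a subspace $L\subseteq\R^d$, define
\[
\widetilde V_t=\lambda I+\sum_{s\le t}x_sx_s^\top,\qquad
G_t(L)=\max_{\theta\in L}\Bigl\{2\sum_{s\le t}y_s\ip{\theta,x_s}-\|\theta\|_{\widetilde V_t}^2\Bigr\},
\]
\[
Z_t(L)=e^{\gamma G_t(L)/2},\qquad D_t(L,x)=Z_t(L\cap x^\perp)\,\mathbf 1\{L\not\subseteq x^\perp\}.
\]
Then $Z_0(L)=Z_t(\{0\})=1$ and $D_t(L,x)\le Z_t(L)$. The parameter $\lambda$ serves only to avoid singular matrices.

Let $\theta_L$ be the maximizer defining $G_{t-1}(L)$. On $L$, the objective equals $G_{t-1}(L)-\|\theta-\theta_L\|^2_{\widetilde V_{t-1}}$. For $x$ with $L\not\subseteq x^\perp$, set
\[
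q=\max_{\theta\in L\setminus\{0\}}\frac{\ip{\theta,x}^2}{\|\theta\|_{\widetilde V_{t-1}}^2}>0,\qquad \rho=\frac{\ip{\theta_L,x}}{\sqrt q}.
\]
The maximum of the objective over $\{\theta\in L:\ip{\theta,x}=u\}$ is
\begin{equation}\label{eq:slice}
G_{t-1}(L)-(u/\sqrt q-\rho)^2 .
\end{equation}
Taking $u=0$ gives
\begin{equation}\label{eq:D}
D_{t-1}(L,x)=Z_{t-1}(L)\,e^{-\gamma\rho^2/2}.
\end{equation}

We call a function of $y$ a \emph{mixture of mass $m$} if it equals $m\int e^{ay-a^2/2}\nu(da)$ for a probability measure $\nu$. By \eqref{eq:subg}, its conditional expectation at $y=Y_t$ is at most $m$. The first lemma extends to subspaces the one-step calculation in the scalar theorem of \cite{CQRZ26}.

\begin{lemma}\label{lem:step}
As a function of $y_t$, the quantity $Z_t(L)$ is a mixture of mass at most $Z_{t-1}(L)+KD_{t-1}(L,x_t)$. Its mixing measure is Gaussian, possibly degenerate, with variance at most $\kappa$ and mean at most $\kappa\sqrt{G_{t-1}(\R^d)}$ in absolute value.
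\end{lemma}

\begin{proof}
If $L\subseteq x_t^\perp$, then $Z_t(L)=Z_{t-1}(L)$ and we take $\nu=\delta_0$. Otherwise, define $q$ and $\rho$ with $x=x_t$, and put $h=q/(1+q)$ and $D=D_{t-1}(L,x_t)$. Adding $2y_tu-u^2$ to \eqref{eq:slice} and maximizing over $u$ yields
\[
G_t(L)=G_{t-1}(L)-\rho^2+\bigl(\sqrt h\,y_t+\sqrt{1-h}\,\rho\bigr)^2.
\]
Hence, for $g\sim\Nor(0,1)$ and $a=\sqrt{\gamma h}\,g$,
\[
Z_t(L)=D\,\E_g\Bigl[e^{ay_t-a^2/2}\cdot e^{\gamma hg^2/2+\sqrt{\gamma(1-h)}\,\rho g}\Bigr].
\]
After tilting by the second factor, $a$ is Gaussian with variance $\gamma h/(1-\gamma h)$ and mean $\gamma\sqrt{h(1-h)}\,\rho/(1-\gamma h)$. These obey the stated bounds because $\rho^2\le G_{t-1}(\R^d)$.

Let $v=(1-\gamma)h/(1-\gamma h)\in[0,1]$. The mass is
\[
\frac{D}{\sqrt{1-\gamma h}}\exp\Bigl(\frac{\gamma(1-h)\rho^2}{2(1-\gamma h)}\Bigr)
=D\sqrt{1+\kappa v}\;e^{(1-v)\gamma\rho^2/2}
\le D\,e^{v\kappa/2+(1-v)\gamma\rho^2/2}.
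\]
The last exponential is at most $\max\{e^{\kappa/2},e^{\gamma\rho^2/2}\}\le e^{\gamma\rho^2/2}+K$. Now apply \eqref{eq:D}.
\end{proof}

The second lemma uses an elementary case of Rice's zero-counting formula \cite{Rice}.

\begin{lemma}\label{lem:rice}
If $P$ is admissible, then $\int D_{t-1}(L,x)\,P(dx)\le C\int D_{t-1}(L,x)\,\mu(dx)$.
\end{lemma}

\begin{proof}
Let $\Theta,\Theta'$ be independent Gaussian vectors in $L$ with density proportional to $\exp(-\gamma\|\theta\|^2_{\widetilde V_{t-1}}/2)$. Put
\[
\theta(s)=\theta_L+\Theta\cos(2\pi s)+\Theta'\sin(2\pi s),\qquad
\chi_n(x)=\sum_{i=1}^n\mathbf 1\bigl\{x\in W\bigl(\theta(\tfrac{i-1}n),\theta(\tfrac in)\bigr)\bigr\}.
\]
Admissibility gives $\int\E\chi_n\,dP\le C\int\E\chi_n\,d\mu$.

The function $s\mapsto\ip{\theta(s),x}$ is a shifted sinusoid, so $\chi_n\le2$. If $L\subseteq x^\perp$, then $\chi_n(x)=0$. Otherwise, $\ip{\Theta,x}$ and $\ip{\Theta',x}$ are independent $\Nor(0,q/\gamma)$ variables, and almost surely the sinusoid has no rational zero. Therefore, almost surely,
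\[
\chi_n(x)\to2\cdot\mathbf 1\{\ip{\Theta,x}^2+\ip{\Theta',x}^2>q\rho^2\}.
\]
The limit has expectation $2e^{-\gamma\rho^2/2}$. Bounded convergence and \eqref{eq:D} finish the proof.
\end{proof}

We combine the lemmas through Pascal's rule, in the spirit of the Sauer--Shelah lemma and its sequential version \cite{BPS09}.

\begin{proposition}\label{prop:path}
Fix $p\ge1$. There are numbers $r_t\in(0,1+K]$ and probability measures $\nu_t$ on $\R$, depending measurably on $(x_1,\dots,x_t,y_1,\dots,y_{t-1})$, with the following properties. Write $\Lambda_t=\int e^{ay_t-a^2/2}\nu_t(da)$.
\begin{enumerate}
\item[(i)] For every $t\le T$,
\[
\frac\gamma2G_t(\R^d)\le A+\frac{pd\kappa}2+\sum_{s\le t}\log(r_s\Lambda_s).
\]
\item[(ii)] For every $(x_s,y_s)_{s<t}$ and every admissible $P$, we have $\int r_t^p\,P(dx_t)\le1$.
\item[(iii)] Each $\nu_t$ is an average of Gaussian laws with bounded means and variances. The bound may depend on the past.
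\end{enumerate}
\end{proposition}

\begin{proof}
For $u=(u_1,\dots,u_j)$, write $L_u=\{u_1,\dots,u_j\}^\perp$. For $0\le j\le d-1$, define
\[
F_t^j=\int Z_t(L_u)\,\mu^{\otimes j}(du),\qquad D_t^j(x)=\int D_t(L_u,x)\,\mu^{\otimes j}(du),
\]
where both integrals are restricted to linearly independent tuples. Thus $F_t^0=Z_t(\R^d)$. Set $F_t^d=1$.

We have $D_{t-1}^j\le F_{t-1}^j$. Also $D_{t-1}^{d-1}\le1$, since a line not contained in $x^\perp$ meets it only at the origin. Finally, $L_u\not\subseteq x^\perp$ means that $x$ lies outside the span of $u$. Lemma~\ref{lem:rice} therefore gives, for admissible $P$,
\begin{equation}\label{eq:descend}
\int D_{t-1}^j\,dP\le CF_{t-1}^{j+1}\qquad(0\le j\le d-2).
\end{equation}

Let $\bar C=C(1+K)^{p-1}$ and $w_j=K^j\bar C^{\min\{j,d-1\}}$. Our potential is
\[
\Phi_t=\sum_{j=0}^dw_j\binom{T-t}{j}F_t^j .
\]
It satisfies $\Phi_t\ge Z_t(\R^d)$ and
\[
\Phi_0\le(1+K)^d\,\bar C^{d-1}\binom T{\le d}\le e^{A+pd\kappa/2}.
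\]
By Lemma~\ref{lem:step}, $\Phi_t$ is a mixture as a function of $y_t$. Let $m_t$ be its mass and $\nu_t$ its mixing measure, and put $r_t=m_t/\Phi_{t-1}$. Then $\Phi_t=\Phi_{t-1}r_t\Lambda_t$, which proves (i). Property (iii) also follows from Lemma~\ref{lem:step}.

For (ii), write $n=T-t$ and
\begin{gather*}
U=\sum_{j=0}^dw_j\binom njF_{t-1}^j+w_d\binom n{d-1},\qquad
J=\sum_{j=0}^{d-2}w_{j+1}\binom njF_{t-1}^{j+1},\\
I(x)=K\sum_{j=0}^{d-2}w_j\binom njD_{t-1}^j(x).
\end{gather*}
Pascal's rule gives $\Phi_{t-1}=U+J$. Lemma~\ref{lem:step}, together with $D_{t-1}^{d-1}\le1$ and $w_d=Kw_{d-1}$, gives $m_t\le U+I(x_t)$. Moreover $0\le I\le KU$, so $r_t\le1+K$. By \eqref{eq:descend}, $\int I\,dP\le(C/\bar C)J$. Since $(1+z)^p\le1+p(1+K)^{p-1}z$ for $z\in[0,K]$, we conclude that
\[
\int m_t^p\,dP\le U^p(1+pJ/U)\le(U+J)^p=\Phi_{t-1}^p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

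Apply Proposition~\ref{prop:path} to $(X_t,Y_t)$ with $p=1$. By \eqref{eq:subg}, $\E[\Lambda_t\mid\cF_{t-1}]\le1$. By (ii), $\E[r_t\mid(X_s,Y_s)_{s<t}]\le1$. Hence $\prod_{s\le t}r_s\Lambda_s$ is a nonnegative supermartingale for the filtration generated by the pairs $(X_s,Y_s)$.

Put $A'=A+\log(1/\delta)$. Ville's inequality and (i) show that, with probability at least $1-\delta$,
\[
\max_{t\le T}G_t(\R^d)\le(1+1/\kappa)(2A'+d\kappa).
\]
For $\kappa=\sqrt{2A'/d}$, the right side equals $(\sqrt d+\sqrt{2A'})^2$. Since $S_t$ lies in the range of $V_t$, the quantity $G_t(\R^d)=S_t^\top(V_t+\lambda I)^{-1}S_t$ increases to $R_t$ as $\lambda\downarrow0$. Continuity of probability completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use two approximations to the least-squares fit. The first is very accurate, but its complexity has the wrong constant. The second is coarser and has the right constant. Chaining them multiplies the complexity of the first by a small factor. For the general idea of combining change of measure with chaining, see \cite{AB07}.

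\paragraph{Step 1: An accurate finite cover.}
A \emph{rule} is a sequence $b=(b_t)_{t\le T}$ in which $b_t$ is a measurable real function of $(x_1,\dots,x_t)$. We start by triangulating the arrangement generated by an $\eps$-net, as in the container construction of \cite{BKMS19}, which was applied to smoothed learning in \cite{HRS20}. We then use the absence of cancellation within each cone to handle arbitrary lengths.

\begin{lemma}\label{lem:cover}
Let $B\ge\sqrt T$ and $\ell>0$. There is a finite set $\cB$ of rules, depending only on $\mu,C,T,B,\ell$, with $\log|\cB|\lesssim d\log(2CB)+\ell$, for which the following holds under Assumption~\ref{as:wedge} with probability at least $1-e^{-\ell}$. For every $\tau\le T$ and every $\theta$ with $\sum_{t\le\tau}\ip{\theta,X_t}^2\le B^2$, some $b\in\cB$ satisfies
\[
\sum_{t\le\tau}\bigl(b_t(X_1,\dots,X_t)-\ip{\theta,X_t}\bigr)^2\le B^{-2}.
\]
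\end{lemma}

\begin{proof}
Put $N=\lceil2CB^2\rceil$. The $\eps$-net theorem \cite{HW87,BEHW89} says that, for a class of VC dimension $v$ and $\eps\le1/2$, some set of $O((v/\eps)\log(1/\eps))$ points meets every member of $\mu$-measure greater than $\eps$. Wedges are Boolean combinations of four halfspaces, so they have VC dimension $O(d)$. Hence some set $\cU$ of $N^{O(1)}$ points meets every wedge of measure greater than $N^{-4}$. We add a basis of $\R^d$ to $\cU$.

\emph{Cones.} The \emph{pattern} of $\theta$ is $(\operatorname{sign}\ip{\theta,u})_{u\in\cU}\in\{-1,0,1\}^{\cU}$. Patterns are faces of a hyperplane arrangement, so at most $(2|\cU|+1)^d$ occur. Fix a representative vector for each one.

Given $\theta\ne0$, let $v_1$ represent its pattern. Let $\alpha_1>0$ be the minimum of $\ip{\theta,u}/\ip{v_1,u}$ over those $u\in\cU$ with $\ip{\theta,u}\neq0$. Passing to $\theta-\alpha_1v_1$ turns at least one nonzero sign into zero and makes no other kind of change to the pattern. In particular, the span of the set of $u$ with zero sign grows strictly. After at most $d$ repetitions the remainder vanishes. Padding with zero vectors, we obtain
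\[
\theta=\sum_{j=1}^d\alpha_jv_j,\qquad\alpha_j\ge0,\qquad\cU\cap W(v_i,v_j)=\emptyset\quad\text{for all }i,j.
\]
The tuple $(v_1,\dots,v_d)$ is determined by the first pattern and the chain of zero sets. Each zero set is the intersection of $\cU$ with its own span. The chain is thus determined by an ordered basis drawn from $\cU$ and a set of dimensions. It follows that the number $n_0$ of possible tuples is $N^{O(d)}$.

\emph{Mixed rounds.} Call round $t$ \emph{mixed} for a tuple if $X_t\in W(v_i,v_j)$ for some $i,j$. Given the earlier covariates, this has probability at most $d^2CN^{-4}$. A fixed tuple therefore has $k$ or more mixed rounds with probability at most $(Td^2CN^{-4})^k\le N^{-k}$. Take $k=\lceil(\log n_0+\ell)/\log N\rceil$. With probability at least $1-e^{-\ell}$, every tuple has fewer than $k$ mixed rounds. We work on this event.

\emph{Rules.} A rule in $\cB$ is specified by a tuple, times $t_1,\dots,t_d\in\{1,\dots,T,\infty\}$, and numbers $\beta_1,\dots,\beta_d,\zeta_1,\dots,\zeta_k$ from the grid $N^{-5}\mathbb Z\cap[-N,N]$. On its $i$th mixed round it outputs $\zeta_i$, or $0$ if $i>k$. On any other round it outputs
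\[
\sum_{j:\,t_j\le t}\beta_j\frac{\ip{v_j,X_t}}{\ip{v_j,X_{t_j}}},
\]
omitting terms with zero denominator. Thus $\log|\cB|\lesssim(d+k)\log N\lesssim d\log N+\ell$.

Given $\theta$ and $\tau$, take the tuple of $\theta$. Choose the $\zeta_i$ by rounding $\ip{\theta,X_t}$ to the grid on the mixed rounds $t\le\tau$. On an unmixed round $t\le\tau$, no two of the numbers $\alpha_j\ip{v_j,X_t}$ have opposite signs. Each is therefore at most $|\ip{\theta,X_t}|\le B\le N$ in absolute value.

Let $t_j$ be the first unmixed round $t\le\tau$ with $|\alpha_j\ip{v_j,X_t}|>N^{-2}$, or $\infty$ if there is none. When $t_j$ is finite, let $\beta_j$ be $\alpha_j\ip{v_j,X_{t_j}}$ rounded to the grid. Before $t_j$, omitting the $j$th term costs at most $N^{-2}$. From $t_j$ on, the term has relative error at most $N^{-3}$, and hence absolute error at most $N^{-2}$. On every round $t\le\tau$ the error is thus at most $dN^{-2}\le B^{-2}$. The squared errors sum to at most $TB^{-4}\le B^{-2}$.
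\end{proof}

\paragraph{Step 2: From relative entropy to squared error.}
The next lemma follows from the mismatched estimation identity of \cite{Ver10}. We include a proof for the case we need.

\begin{lemma}\label{lem:est}
Let $\nu$ be an average of Gaussian laws with bounded means and variances. There is a function $\widehat a(\nu,z)$, measurable in both arguments, such that for every $m\in\R$,
\[
\E_{z\sim\Nor(m,1)}(\widehat a(\nu,z)-m)^2\le2\,\KL\bigl(\Nor(m,1)\,\|\,\nu*\Nor(0,1)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Psi(s,z)=\int e^{az-a^2s/2}\nu(da)$ and $\psi=\partial_z\log\Psi$. Then $\partial_s\Psi+\frac12\partial_z^2\Psi=0$. For a single Gaussian with mean $a_0$ and variance $v$, we have $\psi=(a_0+vz)/(1+vs)$. In general $\psi$ is a weighted average of such expressions, so it grows at most linearly in $z$, uniformly in $s\in[0,1]$.

Let $\omega$ be a Brownian motion with drift $m$, started at $0$. It\^o's formula gives
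\[
\log\Psi(1,\omega_1)=\int_0^1\psi(s,\omega_s)\,d\omega_s-\frac12\int_0^1\psi(s,\omega_s)^2\,ds.
\]
By the growth bound, the martingale part has mean zero. The relative entropy in the statement therefore equals
\[
\frac{m^2}2-\E\log\Psi(1,\omega_1)=\frac12\,\E\int_0^1(\psi(s,\omega_s)-m)^2\,ds.
\]
Define $\widehat a(\nu,z)=\E[\int_0^1\psi(s,\omega_s)\,ds\mid\omega_1=z]$. This is an expectation under a Brownian bridge, so it does not depend on $m$. Jensen's inequality gives the claim.
\end{proof}

\paragraph{Step 3: Simulated responses.}
If $d=1$, we take $C=1$ and $\mu=\delta_1$. Set
\[
\ell=\log(6/\delta),\qquad B^2=2T+4\ell,\qquad\eps=\tfrac1{10}(d/H)^{1/5},\qquad p=\eps^{-1},\qquad\kappa=\eps^{-3}.
\]
Let $\cB$ be given by Lemma~\ref{lem:cover}. Since $d\le T$, we have $d\log B^2\le d\log(2T)+2\ell$, and so $\log|\cB|\lesssim H$. Write $\widehat\theta_t=V_t^\dagger S_t$. Choose a deterministic $\lambda>0$ so small that $\lambda\max_{t\le T}\|\widehat\theta_t\|^2\le\eps^2$ with probability at least $1-\delta/6$. This choice may depend on the law of the process; it does not enter the final bound.

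Apply Proposition~\ref{prop:path} to the sequence $(X_t,z_t)$, where $z_1,z_2,\dots$ are auxiliary real variables. From now on, $G_t$, $r_t$, $\nu_t$ and $\Lambda_t$ refer to this sequence. Let $\Pi_t$ be the law on $\R^t$ obtained by drawing $z_s\sim\nu_s*\Nor(0,1)$ successively for $s=1,\dots,t$. It has density $\prod_{s\le t}\Lambda_s$ with respect to $\Nor(0,I_t)$. It depends only on $X_1,\dots,X_t$, and its marginal on the first $t-1$ coordinates is $\Pi_{t-1}$.

Put $a_t=\eps\,\widehat a(\nu_t,z_t)$, and define three processes, each starting at $1$:
\begin{align*}
E_t&=\int\prod_{s\le t}r_s^p\;d\Pi_t,\qquad\qquad
M_t=\int\exp\Bigl(\sum_{s\le t}\Bigl(a_sY_s-\frac{a_s^2}2\Bigr)\Bigr)d\Pi_t,\\
M_t'&=\frac1{|\cB|}\sum_{b\in\cB}\int\exp\Bigl(\sum_{s\le t}\Bigl(\frac{(b_s-a_s)Y_s}\eps-\frac{(b_s-a_s)^2}{2\eps^2}\Bigr)\Bigr)d\Pi_t.
\end{align*}
The integrand of $E_t$ does not involve $z_t$, so there we may replace $\Pi_t$ by $\Pi_{t-1}$. Then $X_t$ enters only through $r_t$. By Tonelli's theorem, property (ii) and Assumption~\ref{as:wedge}, $E_t$ is a supermartingale for the filtration generated by the covariates alone.

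For fixed $z$, the quantities $a_t$ and $b_t$ are $\cF_{t-1}$-measurable, and so is the measure $\Pi_t$. By Tonelli's theorem and \eqref{eq:subg}, $M_t$ and $M_t'$ are supermartingales for $(\cF_t)$.

Integrating \eqref{eq:subg} over $\alpha\sim\Nor(0,1/2)$ gives $\E[e^{Y_t^2/4}\mid\cF_{t-1}]\le\sqrt2$. Hence $\sum_{t\le T}Y_t^2\le B^2$ with probability at least $1-e^{-\ell}$. We apply Ville's inequality three times and take a union bound over six events. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:cover} holds and
\begin{equation}\label{eq:good}
\sum_{t\le T}Y_t^2\le B^2,\qquad\lambda\max_{t\le T}\|\widehat\theta_t\|^2\le\eps^2,\qquad\max_{t\le T}\max\{E_t,M_t,M_t'\}\le e^\ell.
\end{equation}
The rest of the proof concerns one fixed realization of the data in this event.

\paragraph{Step 4: A self-bounding inequality for relative entropy.}
Fix $\tau\le T$. Write $R=R_\tau$, $Y=(Y_t)_{t\le\tau}$ and $f=(\ip{\widehat\theta_\tau,X_t})_{t\le\tau}$. The vector $f$ is an orthogonal projection of $Y$, so
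\[
R=\|f\|^2=\ip{f,Y}\le B^2.
\]
Let $Q=\Nor(f/\eps,I_\tau)$ and $\cK=\KL(Q\,\|\,\Pi_\tau)$. We will repeatedly use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
\E_Q\varphi\le\cK+\log\int e^\varphi\,d\Pi_\tau .
\end{equation}

Evaluating the objective in $G_\tau(\R^d)$ at $\widehat\theta_\tau/\eps$ and using \eqref{eq:good} gives $\E_QG_\tau(\R^d)\ge R/\eps^2-1$. By property (i),
\[
\cK=\frac R{2\eps^2}-\E_Q\sum_{t\le\tau}\log\Lambda_t
\le\frac{(1-\gamma)R}{2\eps^2}+\frac12+A+\frac d{2\eps^4}+\E_Q\sum_{t\le\tau}\log r_t.
\]
Since $r_t\le1+K$, this shows that $\cK$ is finite. By \eqref{eq:DV} and $E_\tau\le e^\ell$, the last term is at most $(\cK+\ell)/p=\eps(\cK+\ell)$. Using $1-\gamma\le\eps^3$, we arrive at
\begin{equation}\label{eq:I}
(1-\eps)\cK\le A+\frac{\eps R}2+\frac d{\eps^4}+\eps\ell.
\end{equation}

\paragraph{Step 5: Return to the true noise.}
Let $a=(a_t)_{t\le\tau}$. Under $Q$, the variable $z_t$ is independent of $\nu_t$. Lemma~\ref{lem:est} and the chain rule for relative entropy therefore give
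\begin{equation}\label{eq:close}
\E_Q\|a-f\|^2\le2\eps^2\cK.
\end{equation}
By Lemma~\ref{lem:cover}, some rule in $\cB$ has outputs $b=(b_t)_{t\le\tau}$ with $\|b-f\|\le1/B\le1$. Decompose
\[
R=\ip{f-b,Y}+\E_Q\ip{b-a,Y}+\E_Q\ip{a,Y}.
\]
The first term is at most $1$ by the Cauchy--Schwarz inequality. For the second, we use \eqref{eq:DV}, $M'_\tau\le e^\ell$ and \eqref{eq:close}:
\[
\E_Q\ip{b-a,Y}\le\frac{\E_Q\|b-a\|^2}{2\eps}+\eps(\cK+\log|\cB|+\ell)
\le\frac1\eps+3\eps\cK+\eps\log|\cB|+\eps\ell.
\]
For the third, we use \eqref{eq:DV}, $M_\tau\le e^\ell$, \eqref{eq:close} and $\|a\|^2\le(1+\eps)\|f\|^2+(1+1/\eps)\|a-f\|^2$:
\[
\E_Q\ip{a,Y}\le\frac12\E_Q\|a\|^2+\cK+\ell\le\frac{(1+\eps)R}2+(1+2\eps)\cK+\ell.
\]
Adding the three bounds gives
\[
\frac{(1-\eps)R}2\le(1+5\eps)\cK+(1+\eps)\ell+\eps\log|\cB|+\frac2\eps.
\]
Since $\eps\le1/10$, we have $(1+5\eps)/(1-\eps)\le1+7\eps\le2$. Substituting \eqref{eq:I} yields
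\[
\frac{(1-3\eps)R}2\le(1+7\eps)(A+\ell)+\eps\log|\cB|+\frac{4d}{\eps^4}.
\]
Finally, $A+\ell\le H+\log6$ and $\log|\cB|\lesssim H$. Hence
\[
R\le2H+O(\eps H+d\eps^{-4})=2H+O(d^{1/5}H^{4/5}).
\]
This holds for every $\tau\le T$ on the same event.\qed

\section{Proofs from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction has two phases. The first searches over lengths and refines the scalar construction of \cite{CQRZ26}. The second searches over directions, separately in each of the other $d-1$ coordinates.

Fix $\eta\in(0,1)$. A \emph{trial} consists of $n$ Rademacher signs. It \emph{succeeds} if their sum is at least $\sqrt{gn}$; let $q$ be the probability of success. By the central limit theorem and the Gaussian tail asymptotics, we can choose first $g$ and then $n$, depending only on $\eta$, so that $q>0$ and
\[
g\ge(2-\eta)\beta,\qquad\text{where }\beta=\log(3e/q).
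\]
Put $a=\sqrt{g/n}\le1$. The sum of $2aY_t-a^2$ over a successful trial is at least $g$. Let $e_1,\dots,e_d$ be the standard basis.

\paragraph{Phase 1: Lengths.}
Divide the first $\lfloor T/2\rfloor$ rounds into groups of $s_0=\lfloor(1-\eta)\beta^{-1}\log T\rfloor$ trials. In group $j$, set $X_t=T^je_1$. Stop after the first group in which all trials succeed, or when no complete group remains. Set $X_t=0$ for the rest of the phase, and let $J$ be the index of the last group played.

There are $\Omega_\eta(T/\log T)$ available groups, and in each one all trials succeed with probability $q^{s_0}\ge T^{\eta-1}$. Thus the event $\mathcal E$ that all trials in group $J$ succeed has probability $1-o(1)$. If $d=1$, we take $\mu=\delta_{e_1}$, set the remaining covariates to zero, and skip Phase 2.

\paragraph{Phase 2: Directions.}
Put $s=\lfloor(1-\eta)\beta^{-1}\log(CT/d)\rfloor$ and $m=\lceil2s/q\rceil$. The hypotheses imply $T/d\to\infty$, so $s\to\infty$. Let $\cV$ be the set of binary strings of length less than $m$ with fewer than $s$ ones. Then
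\[
|\cV|=\sum_{j=1}^s\binom mj\le(em/s)^s\le e^{\beta s}\le(CT/d)^{1-\eta}.
\]
For a binary string $v$ and $2\le i\le d$, define
\[
\xi(v)=\sum_{l=1}^{|v|}v_lT^{-l},\qquad x_{i,v}=T^{|v|+1}\bigl(e_i-\xi(v)e_1\bigr).
\]
Each coordinate $i\ge2$ holds a string $v^i$, initially empty. On each remaining round we independently select at most one of these coordinates, each with probability
\[
\pi_0=\frac1d\min\Bigl\{1,\frac C{2|\cV|}\Bigr\}.
\]
The selection for round $t$ is included in $\cF_{t-1}$. If $i$ is selected and $v^i\in\cV$, we set $X_t=T^Jx_{i,v^i}$ and assign $Y_t$ to the current trial of coordinate $i$. Otherwise $X_t=0$. When a trial of coordinate $i$ is complete, we append $1$ to $v^i$ if it succeeded and $0$ if it failed. Let $w^i$ be the final string.

We have $\pi_0T\ge\min\{T/d,\frac12(CT/d)^\eta\}$ and $nm=O_\eta(\log(CT/d))$. Since $d\log C=o(T)$, it follows that $\pi_0T/(nm)\to\infty$. By Chebyshev's inequality, a given coordinate is selected at least $nm$ times with probability $1-o(1)$. Likewise, $m$ independent trials include at least $s$ successes with probability $1-o(1)$. Hence each $w^i$ contains $s$ ones with probability $1-o(1)$, independently of Phase 1.

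\paragraph{Smoothness.}
Let $\mu$ put mass $1/2$ on $e_1$ and spread the rest uniformly over the points $x_{i,v}$ with $i\ge2$ and $v\in\cV$. In Phase 1, $X_t$ is a multiple of $e_1$, and $C\mu(\{e_1\})\ge1$. In Phase 2, given the full history, $X_t$ is either zero or one of the points $T^Jx_{i,v^i}$. Each such point has probability at most $\pi_0\le C\mu(\{x_{i,v^i}\})$. Thus every conditional law is admissible.

\paragraph{The value of the process.}
In \eqref{eq:var}, take
\[
\theta=aT^{-J}\Bigl(e_1+\sum_{i=2}^d\xi(w^i)e_i\Bigr).
\]
In group $j$ of Phase 1, $\ip{\theta,X_t}=aT^{j-J}$. In Phase 2, for a prefix $v$ of $w^i$,
\[
\ip{\theta,T^Jx_{i,v}}=aT^{|v|+1}\bigl(\xi(w^i)-\xi(v)\bigr).
\]
This is within $2/T$ of $a\,w^i_{|v|+1}$ if the prefix is proper. It is zero if $v=w^i$, which covers an unfinished trial.

Consequently, $\ip{\theta,X_t}$ is within $2/T$ of $a$ during group $J$ and during the successful trials of Phase 2. On all other rounds it is within $2/T$ of zero. On $\mathcal E$ we obtain
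\[
R_T\ge g\Bigl(s_0+\sum_{i=2}^d\#\{l:w^i_l=1\}\Bigr)-O(1).
\]
Since $R_T\ge0$ always,
\[
\E R_T\ge(1-o(1))(2-\eta)(1-\eta)\bigl(\log T+(d-1)\log(CT/d)\bigr).
\]
Letting $\eta$ tend to zero sufficiently slowly proves the first claim.

The second claim is trivial for $d=1$. For $d\ge2$, set $X_t=0$ throughout Phase 1, put $J=0$, and move the atom of $\mu$ from $e_1$ to $0$. Since $C\ge2$, every conditional law is now at most $C\mu$ as a measure. The same calculation applies without the term $s_0$.\qed

\section{Proofs from Section~\ref{sec:regret}}

\subsection{Proof of Proposition~\ref{prop:regret}}

Take $\cB$ from Lemma~\ref{lem:cover} with $B=\sqrt T$ and $\ell=\log(1/\delta)$. The learner runs the exponentially weighted average forecaster with rate $1/8$ on the rules in $\cB$, clipped to $[-1,1]$. The square loss is $1/8$-exp-concave on this range, so the learner's loss exceeds that of any clipped rule by at most $8\log|\cB|$ \cite[Section~3.3]{CL06}. Clipping does not increase the loss of a rule.

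Let $f\in\R^T$ be the least-squares fit to $y=(y_t)_{t\le T}$. Both $\|f\|$ and $\|f-y\|$ are at most $\sqrt T$. On the event of Lemma~\ref{lem:cover}, some $b\in\cB$ has $\|b-f\|\le T^{-1/2}$, and so $\|b-y\|^2\le\|f-y\|^2+3$. Therefore
\[
\mathbf{Reg}(T)\le8\log|\cB|+3\lesssim d\log(2CT)+\log(1/\delta),
\]
as claimed.\qed

\end{document}
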